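\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{span}
\newcommand{\slim}{\operatorname*{s-lim}}
\newcommand{\wlim}{\operatorname*{w-\widetilde{lim}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On a short proof of the offset angle criterion for the least-squares projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a bounded operator between Hilbert spaces with finite-dimensional kernel, S.~Du and N.~Du proved that the least-squares projection method converges exactly when the kernel is approximable and the offset angles stay away from $\pi/2$. Under kernel approximability they also bounded the error, for large $n$, in terms of these angles. We give a short, self-contained proof of their whole theorem (Theorem \ref{thm2}). It rests on one orthogonality relation, tested against two vectors, and uses no theory of oblique projections or of limits of subspaces. The normal equations also give a short proof of their characterizations of kernel approximability, for kernels of any dimension and with one misprint corrected (Theorem \ref{thm1}).
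\end{abstract}

\noindent\textbf{Key words.} least-squares projection method, offset angle, kernel approximability

\smallskip
\noindent\textbf{AMS subject classifications.} 47A52, 65J20, 15A09

\section{Introduction}

This paper concerns the convergence of least-squares discretizations of a linear equation $Tx=y$. Our purpose is to simplify the proofs of the two main theorems of Du and Du \cite{DD14}.

Throughout, $X$ and $Y$ are real or complex Hilbert spaces and $T\in\mathcal{B}(X,Y)$ is a bounded linear operator, with adjoint $T^*$ and Moore--Penrose inverse $T^\dagger$. The symbols $\cD$, $\cN$, $\cR$, $\cG$ stand for domain, kernel, range and graph, and $P_M$ is the orthogonal projection onto a closed subspace $M$. We fix finite-dimensional subspaces $X_n\subseteq X$, not necessarily nested, such that $P_n:=P_{X_n}\to I$ strongly, and we put
\[
T_n:=TP_n,\qquad N:=\cN(T),\qquad N_n:=N\cap X_n .
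\]
As in \cite{DD14}, the sequence $\{(X_n,T_n)\}$ is called an LPA (least-squares projection approximation) for $T$.

The method replaces $T^\dagger y$ by $T_n^\dagger y$. One would like to have
\begin{align}
T_n^\dagger y&\rightharpoonup T^\dagger y\quad\forall y\in\cD(T^\dagger)
&&\text{(\emph{weak convergence}),}\label{weak}\\
T_n^\dagger y&\to T^\dagger y\quad\forall y\in\cD(T^\dagger)
&&\text{(\emph{strong convergence}).}\label{strong}
\end{align}
Both can fail, by the examples of Seidman \cite[Example 3.1]{Sei} and Du \cite[Example 2.10]{Du08}. Each is known to be equivalent to
\begin{equation}\label{bdd}
\sup_n\|T_n^\dagger T\|<\infty ;
\end{equation}
see \cite{Du08}, or Remark \ref{rem:conv} below for a proof. When $\dim N<\infty$, Du and Du split \eqref{bdd} into a condition on angles and the \emph{kernel approximability} condition
\begin{equation}\label{ker}
N=\{x\in X:\ \dist(x,N_n)\to0\}.
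\end{equation}
Their argument introduces the oblique projections $T^\dagger P_{T(X_n)}T$ and establishes the formula that expresses the norm of an oblique projection through the angle between its range and kernel. It also draws on Kato's theorem on pairs of projections \cite[Theorem I.6.34]{Kato} and on earlier results about limits of subspaces.

The closest later works also use oblique projections. Kindermann \cite[Theorems 17 and 18]{Kin} characterizes \eqref{bdd} by angles between other subspaces, for nested $X_n$ and any kernel, and relates it to a condition of Vainikko and H\"amarik \cite{VH}. Du and Du \cite{DD20} factorize the scheme and describe its convergence by two families of principal angles. (Of \cite{DD20} we have seen only the abstract and the beginning of the appendix.)

The present proof consists of the following steps.
\begin{itemize}
\item The error $T^\dagger y-T_n^\dagger y$ is orthogonal to $T^*T(X_n)$. Testing this relation against a vector of $T^*T(X_n)$ bounds the offset angle in terms of $\|T_n^\dagger T\|$.
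\item When $N\subseteq X_n$, testing it against the component in $T^*T(X_n)$ of the projected error gives the error estimate, with the best constant.
\item When $\dim N<\infty$, condition \eqref{ker} forces $N\subseteq X_n$ for large $n$, because a sequence of integers that tends to zero is eventually zero.
\end{itemize}
The orthogonality relation is the usual Galerkin orthogonality and appears in \cite[Proposition 11]{Kin}. Error bounds with the secant of an angle as constant are also well known. They go back to Unser and Aldroubi \cite{UA} in sampling theory; they are derived from norms of oblique projections in \cite{XZ} and \cite[Corollary 3.5]{AHP}, and from Pythagoras' theorem in \cite[Theorem 2.8]{BCD}. The second step is an argument of this last kind. Our contribution is to show that such elementary arguments yield everything in the two theorems below.

Some notation is needed to state them. For subsets $S_n$ of a Hilbert space, $\slim S_n$ is the set of norm limits of sequences $x_n\in S_n$. The set $\wlim S_n$, which contains it, consists of the weak limits of sequences $x_n\in S_{k_n}$ with $k_n\ge n$. For closed subspaces $U,V$ let
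\[
\delta(U,V):=\sup\{\dist(u,V):u\in U,\ \|u\|\le1\},\qquad
\gap(U,V):=\max\{\delta(U,V),\delta(V,U)\}.
\]
The \emph{offset angle} of $X_n$ is
\begin{equation}\label{angle}
\theta_n:=\arcsin\gap(U_n,V_n),\qquad\text{where}\quad
U_n:=T^\dagger T(X_n),\quad V_n:=T^*T(X_n).
\end{equation}

\begin{theorem}[{\cite[Theorem 1.1]{DD14}}]\label{thm1}
For every LPA for $T\in\mathcal{B}(X,Y)$, the following are equivalent.

\textup{(a)} Condition \eqref{ker} holds; equivalently, $\slim\cN(T_n)=\wlim\cN(T_n)=N$.

\textup{(b)} $\slim\cG(T_n^\dagger)=\wlim\cG(T_n^\dagger)=\cG(T^\dagger)$.

\textup{(c)} Whenever $y_n\rightharpoonup y$ in $Y$ and $\sup_n\|T_n^\dagger y_n\|<\infty$, one has $y\in\cD(T^\dagger)$ and $T_n^\dagger y_n\rightharpoonup T^\dagger y$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.2]{DD14}}]\label{thm2}
Consider an LPA for $T\in\mathcal{B}(X,Y)$, and assume $\dim N<\infty$.

\textup{(a)} Every $\theta_n$ lies in $[0,\frac\pi2)$. Condition \eqref{bdd} holds if and only if \eqref{ker} holds and $\sup_n\theta_n<\frac\pi2$.

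\textup{(b)} Under \eqref{ker} there is an $n_*$ such that, for every $n\ge n_*$,
\begin{equation}\label{err}
\|T_n^\dagger y-T^\dagger y\|\le\sqrt{1+\tan^2\theta_n}\,\dist(T^\dagger y,X_n)
\qquad\forall y\in\cD(T^\dagger),
\end{equation}
and
\begin{equation}\label{zero}
\theta_n=0\iff T_n^\dagger=P_nT^\dagger\text{ on }\cD(T^\dagger)\iff N+T^*T(X_n)\subseteq X_n .
\end{equation}
\end{theorem}

\begin{remark}
The conclusion of Theorem \ref{thm1}(c) is printed in \cite{DD14} with $T_n^\dagger y$ in place of $T_n^\dagger y_n$. The proof given there concerns $T_n^\dagger y_n$, and Example \ref{ex} shows that this correction is necessary.
\end{remark}

Section 2 proves Theorem \ref{thm1}. Section 3 proves Theorem \ref{thm2} and needs only Lemma \ref{lem:normal} from Section 2. Section 4 contains an example and remarks that are not used in the proofs, and Section 5 concludes.

\section{Proof of Theorem \ref{thm1}}

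By the definition of the Moore--Penrose inverse, $T^\dagger T=I-P_N$ and
\begin{equation}\label{mp}
(y,x)\in\cG(T^\dagger)\iff x\perp N\ \text{ and }\ y-Tx\perp\cR(T).
\end{equation}
We first record the discrete counterpart.

\begin{lemma}\label{lem:normal}
For $x\in X$ and $y\in Y$,
\begin{equation}\label{mpn}
x=T_n^\dagger y\iff x\in X_n,\quad x\perp N_n,\quad y-Tx\perp T(X_n).
\end{equation}
Moreover, \eqref{ker} is equivalent to
\begin{equation}\label{ker2}
T_n^\dagger T_nz\to0\qquad\forall z\in N .
\end{equation}
\end{lemma}

\begin{proof}
We have $\cR(T_n)=T(X_n)$ and $\cN(T_n)=N_n\oplus X_n^\perp$. Hence \eqref{mpn} is \eqref{mp} applied to $T_n$, and $T_n^\dagger T_n=P_n-P_{N_n}$. Since $N$ is closed and contains $N_n$, \eqref{ker} says that $P_{N_n}z\to z$ for all $z\in N$. As $P_nz\to z$, this is \eqref{ker2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We begin with the two forms of (a). Since $\|T_n^\dagger T_nz\|=\dist(z,\cN(T_n))$, condition \eqref{ker2} means $N\subseteq\slim\cN(T_n)$. The inclusion $\wlim\cN(T_n)\subseteq N$ always holds: if $TP_{k_n}x_n=0$, $k_n\ge n$ and $x_n\rightharpoonup x$, then $P_{k_n}x_n\rightharpoonup x$, so $Tx=0$. Thus the two forms agree.

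(a)$\Rightarrow$(b). Let $x=T^\dagger y$. Then $P_nx\perp N_n$, so by \eqref{mpn} the pair $(TP_nx+y-Tx,\,P_nx)$ lies in $\cG(T_n^\dagger)$. It tends to $(y,x)$, which proves $\cG(T^\dagger)\subseteq\slim\cG(T_n^\dagger)$.

Now let $x_n=T_{k_n}^\dagger y_n$ with $k_n\ge n$ and $(y_n,x_n)\rightharpoonup(y,x)$. For $z\in N$ and $w\in X$, \eqref{mpn} gives
\[
\ip{x_n}{P_{N_{k_n}}z}=0,\qquad \ip{y_n-Tx_n}{TP_{k_n}w}=0 .
\]
The left entries converge weakly, and the right entries converge in norm to $z$ and $Tw$. Hence $x\perp N$ and $y-Tx\perp\cR(T)$, that is, $(y,x)\in\cG(T^\dagger)$.

The remaining two implications follow the arguments of \cite{DD14}.

(b)$\Rightarrow$(c). Each subsequence of the bounded sequence $\{T_n^\dagger y_n\}$ has a further subsequence with a weak limit $x$, and (b) gives $(y,x)\in\cG(T^\dagger)$. So $y\in\cD(T^\dagger)$ and the whole sequence converges weakly to $T^\dagger y$.

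(c)$\Rightarrow$(a). For $z\in N$ we have $T_nz\to0$ and $\|T_n^\dagger T_nz\|\le\|z\|$. By (c), $T_n^\dagger T_nz\rightharpoonup0$. Therefore $\|T_n^\dagger T_nz\|^2=\ip{T_n^\dagger T_nz}{z}\to0$, which is \eqref{ker2}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

The operators $T^\dagger T$ and $T^*T$ both have kernel $N$ and map into $N^\perp$. So $U_n$ and $V_n$ are subspaces of $N^\perp$ of the same finite dimension. If they are $\{0\}$, then $\theta_n=0$. Otherwise $P_{U_n}|_{V_n}$ and $P_{V_n}|_{U_n}$ are given, in orthonormal bases, by a square matrix and its adjoint, so they have the same least singular value $\sigma$. By Pythagoras' theorem, $\delta(U_n,V_n)=\delta(V_n,U_n)=\sqrt{1-\sigma^2}$. Thus, in this case,
\begin{equation}\label{cos}
\cos\theta_n=\sigma=\min\{\|P_{U_n}v\|:v\in V_n,\ \|v\|=1\}.
\end{equation}

For $y\in\cD(T^\dagger)$, both $y-TT^\dagger y$ and $y-TT_n^\dagger y$ are orthogonal to $T(X_n)$, by \eqref{mp} and \eqref{mpn}. Subtracting, we get the relation on which the proof rests:
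\begin{equation}\label{orth}
T^\dagger y-T_n^\dagger y\ \perp\ V_n .
\end{equation}

\begin{lemma}\label{lem:key}
\textup{(a)} For every $n$,
\begin{equation}\label{lower}
\max\{1,\|T_n^\dagger T\|\}\,\cos\theta_n\ge1 .
\end{equation}

\textup{(b)} If $N\subseteq X_n$, then \eqref{err} and \eqref{zero} hold for this $n$.
\end{lemma}

\begin{proof}
(a) We may assume $V_n\ne\{0\}$. Let $v\in V_n$ be a unit vector and $w:=T_n^\dagger Tv\in X_n$. Since $T^\dagger Tv=v$, relation \eqref{orth} with $y=Tv$ gives $v-w\perp v$. The orthogonal projection $T^\dagger T$ fixes $v$ and sends $w$ into $U_n$, so
\[
1=\ip{w}{v}=\ip{T^\dagger Tw}{v}=\ip{T^\dagger Tw}{P_{U_n}v}\le\|T_n^\dagger T\|\,\|P_{U_n}v\| .
\]
Minimize over $v$ and use \eqref{cos}.

(b) Here $N_n=N$ and $U_n=(I-P_N)X_n=X_n\cap N^\perp$. Let $y\in\cD(T^\dagger)$, and put
\[
e:=T^\dagger y-T_n^\dagger y,\qquad u:=P_ne=P_nT^\dagger y-T_n^\dagger y .
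\]
By \eqref{mp} and \eqref{mpn}, $e\perp N$. As $N\subseteq X_n$, also $u\perp N$, so $u\in U_n$. Now \eqref{orth} gives
\[
\|u\|^2=\ip{e}{u}=\ip{e}{u-P_{V_n}u}\le\|e\|\,\|u\|\sin\theta_n ,
\]
whence $\|u\|\le\|e\|\sin\theta_n$. Since $e-u=(I-P_n)T^\dagger y$, it follows that
\[
\dist(T^\dagger y,X_n)^2=\|e\|^2-\|u\|^2\ge\|e\|^2\cos^2\theta_n .
\]
This is \eqref{err}, because $\cos\theta_n>0$ by (a).

If $\theta_n=0$, then $u=0$ for every $y$, that is, $T_n^\dagger=P_nT^\dagger$ on $\cD(T^\dagger)$. Conversely, this identity gives $\|T_n^\dagger T\|=\|P_nT^\dagger T\|\le1$, so $\theta_n=0$ by (a). Finally, since the dimensions agree, $\theta_n=0$ is equivalent to $V_n\subseteq U_n=X_n\cap N^\perp$. As $V_n\subseteq N^\perp$ and $N\subseteq X_n$, this says $N+V_n\subseteq X_n$.
\end{proof}

\begin{lemma}\label{lem:fin}
If $\dim N<\infty$ and \eqref{ker} holds, then $N\subseteq X_n$ for all $n$ from some $n_*$ on.
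\end{lemma}

\begin{proof}
Let $z_1,\dots,z_d$ be an orthonormal basis of $N$. The projection $P_{N_n}|_N$ has trace $\dim N_n$, so
\[
d-\dim N_n=\sum_{j=1}^d\bigl(1-\|P_{N_n}z_j\|^2\bigr)=\sum_{j=1}^d\dist(z_j,N_n)^2\to0 .
\]
The left side is an integer, so it vanishes for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) By \eqref{lower}, each $\theta_n$ is less than $\frac\pi2$, and \eqref{bdd} implies $\sup_n\theta_n<\frac\pi2$. Condition \eqref{bdd} also implies \eqref{ker2}, and hence \eqref{ker}, because for $z\in N$
\[
T_n^\dagger T_nz=T_n^\dagger T(P_nz-z)\to0 .
\]
Conversely, assume \eqref{ker} and $\sup_n\theta_n<\frac\pi2$. By Lemmas \ref{lem:fin} and \ref{lem:key}(b), estimate \eqref{err} holds for $n\ge n_*$. Taking $y=Tx$ in it and using $\|T^\dagger Tx\|\le\|x\|$, we get
\[
\|T_n^\dagger T\|\le1+\frac1{\cos\theta_n}\qquad(n\ge n_*).
\]
The finitely many remaining operators $T_n^\dagger T$ are bounded, so \eqref{bdd} holds.

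(b) Combine Lemmas \ref{lem:fin} and \ref{lem:key}(b).
\end{proof}

\section{Examples and Remarks}

The hypothesis $\dim N<\infty$ entered only through Lemma \ref{lem:fin}. In particular, the necessity of the two conditions in Theorem \ref{thm2}(a) holds for every kernel, as is noted in \cite[Remark 3.1]{DD14}. Their sufficiency does not. We include a simple example without any claim of novelty; compare the second family of angles in \cite{DD20}.

\begin{example}\label{ex}
Let $X=Y$ have an orthonormal basis $a_1,b_1,a_2,b_2,\dots$, let $Ta_k=a_k$ and $Tb_k=0$, and take
\[
X_n:=\spn\{a_1,b_1,\dots,a_{n-1},b_{n-1},\ a_n+nb_n\}.
\]
These spaces increase and have dense union. Since $T^*T=T^\dagger T$, all $\theta_n$ vanish. Since $N_n=\spn\{b_1,\dots,b_{n-1}\}$, condition \eqref{ker} holds. For $y:=\sum_kk^{-2/3}a_k=Ty$, however, \eqref{mpn} gives
\[
T_n^\dagger y=\sum_{k\le n}k^{-2/3}a_k+n^{1/3}b_n ,
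\]
which is unbounded. So \eqref{bdd} fails, and Theorem \ref{thm2}(a) does not extend to $\dim N=\infty$.

Moreover, $y_n:=T_ny$ tends to $y$ and satisfies $\|T_n^\dagger y_n\|\le\|y\|$, while $\{T_n^\dagger y\}$ has no weak limit. Thus Theorem \ref{thm1} would be false with $T_n^\dagger y$ in the conclusion of (c).
\end{example}

\begin{remark}
When $N\subseteq X_n$ and $\theta_n>0$, the constant in \eqref{err} cannot be lowered. Choose a unit vector $u\in U_n$ with $\dist(u,V_n)=\sin\theta_n$, and put $x:=u-P_{V_n}u$ and $y:=Tx$. Then $T^\dagger y=x$, while $y\perp T(X_n)$ gives $T_n^\dagger y=0$. The error is therefore $\|x\|=\sin\theta_n$. Since $\|P_nx\|\ge\ip{x}{u}=\sin^2\theta_n$, we have $\dist(x,X_n)\le\sin\theta_n\cos\theta_n$, and \eqref{err} is an equality.
\end{remark}

\begin{remark}\label{rem:conv}
For completeness we give the standard proof that \eqref{weak}, \eqref{strong} and \eqref{bdd} are equivalent, for any kernel. If $x=T^\dagger y$, then \eqref{mpn} gives $T_n^\dagger y=T_n^\dagger Tx$ and $T_n^\dagger TP_nx=P_nx$, so
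\[
T_n^\dagger y-P_nx=T_n^\dagger T(x-P_nx).
\]
Hence \eqref{bdd} implies \eqref{strong}, which implies \eqref{weak}. Under \eqref{weak}, the sequence $\{T_n^\dagger Tx\}$ is bounded for every $x\in X$, and the uniform boundedness principle gives \eqref{bdd}.
\end{remark}

\section{Conclusions}

For $\dim N<\infty$, Theorem \ref{thm2} and Remark \ref{rem:conv} recover the criterion of Du and Du:
\[
\text{weak convergence}\iff\text{strong convergence}\iff
\begin{cases}\text{kernel approximability},\\ \sup_n\theta_n<\frac\pi2 .\end{cases}
\]
The table compares the two proofs of Theorem \ref{thm2}. Lemma numbers in the middle column refer to \cite{DD14}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.22\textwidth}|p{0.38\textwidth}|p{0.28\textwidth}|}
\hline
Step & Proof in \cite{DD14} & Present proof\\ \hline
Angle bound and error estimate & Norm formula for oblique projections and Kato's theorem (Lemmas 3.1--3.5) & Cauchy--Schwarz applied twice to \eqref{orth}\\ \hline
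Necessity of \eqref{ker} & Limits of subspaces and an operator identity (Lemmas 2.1, 2.2) & One line, from \eqref{ker2}\\ \hline
$N\subseteq X_n$ for large $n$ & Stability of the rank of projections (Lemma 2.2) & An integer tends to zero\\ \hline
\end{tabular}
\end{center}

\noindent
The convergence $P_n\to I$ plays no part in Lemma \ref{lem:key}. The error estimate and the description of zero offset angle therefore hold for any single finite-dimensional subspace that contains $N$.

\end{document}
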